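# CORRECTING UNKNOWN ADDITIVE INPUT NOISE IN LOGISTIC CLASSIFICATION: A RIGIDITY THEOREM FOR LIGHT-TAILED FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corrections for noisy inputs usually require the noise distribution, repeated measurements, or a growing clean sample. We show that the labels can largely replace this side information. We consider a correctly specified linear logistic model in fixed dimension, with feature tails of order $\exp(-c|x|^q)$ for some $q>2$. The noise is additive and independent of the clean data. Its distribution is unknown and may differ between examples. We prove that a nonzero slope is identified up to finitely many alternatives exactly when a relevance condition holds. Under this condition, $n$ noisy examples and a bounded number of unpaired clean examples determine the slope to accuracy $n^{-1/2}$ for sub-Gaussian noise, and $n^{-1/2+o(1)}$ for noise with a bounded first moment. For symmetric noise the intercept is recovered at the same rate, so the excess logistic risk is $O(1/n)$ or $n^{-1+o(1)}$, respectively. With symmetric noise and a skewness condition on the features, no clean example is needed. Examples and lower bounds show that $q=2$ cannot be allowed, that the factor $n^{o(1)}$ is necessary, and that symmetry cannot be weakened to zero mean in the risk bound. The main tool is a rigidity theorem for the complex zeros of the class-conditional Laplace transforms. Its constants are not explicit.

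## 1 INTRODUCTION

A classifier trained on mismeasured features is generally biased on clean features, and more noisy data do not remove the bias. Anonymous (n.d.) bounded this effect for Lipschitz classifiers. If the $i$th input has mean squared error $D_i$, the excess surrogate risk of the naive classifier is at most a sampling term plus a multiple of $n^{-1}\sum_i\sqrt{D_i}$. That paper proposes to pool the noisy sample with a clean one, which requires no model for the noise. At a constant noise level, however, its bound vanishes only when the clean sample is much larger than the noisy one.

This leaves a basic question. If the noise distribution is unknown, how many clean examples are needed to make full use of the noisy ones? For logistic classification with light-tailed features and symmetric additive noise, we show that under a nondegeneracy condition the number need not grow with $n$.

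The mechanism is easiest to see with one feature. The logistic model says that one class is an exponential tilt of the other. The complex zeros of their Laplace transforms are therefore translates of each other, and the translation is the slope. Additive noise multiplies both transforms by the same factor, so it cancels from their ratio. The slope remains visible as a displacement between the zeros and the poles of that ratio. The difficulty is to prove that this information is stable, uniformly over feature and noise distributions, when zeros may collide or cancel.

### 1.1 RELATED WORK

Most corrections for binary regression use side information about the noise. Stefanski and Carroll (1987) assume normal errors, Tsiatis and Ma (2004) assume a specified error model, and Huang and Wang (2001) use replicates to dispense with such a model. A known error law is also assumed by Butucea and Taupin (2008) for nonlinear regression and by Loustau and Marteau (2013) for nonparametric classification.

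Identification without side information goes back to Geary (1942) and Reiersøl (1950), who showed that non-Gaussian features can identify a linear regression. Schennach and Hu (2013) extended this to nonlinear regression with an independent additive error in the response. A binary label does not have that structure. The results we know for logistic regression without side information take the errors to be normal. Küchenhoff (1995) and Yang and Wu (2026) treat normal features, and Shklyar (2015) treats Berkson errors. We know of no earlier parametric rate for logistic regression with both distributions nonparametric and a bounded amount of auxiliary data.

We borrow several ideas. The exponential tilt form of the logistic model is classical (Anderson 1979). Eliminating a common convolution factor by cross-multiplication is the cross-relation method of blind channel identification (Xu et al. 1995). The cancellation of symmetric noise underlies the phase function methods of Delaigle and Hall (2016) and, in linear regression, Nghiem, Byrd, and Potgieter (2020). Gassiat, Le Corff, and Lehéricy (2022) used lighter-than-Gaussian tails and extrapolation of transforms for deconvolution when the unknown noise has independent blocks. The main new ingredient here is Theorem 1, which needs neither independent noise coordinates nor an absence of common zeros.

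### 1.2 OUR CONTRIBUTIONS

All statements concern the logistic model of Section 2 and the additive noise of Section 3.

- **Identification without a Noise Model:** We characterize when a nonzero slope has only finitely many observationally equivalent alternatives (Theorem 2).
- **Correction with a Bounded Clean Sample:** Under that condition, we estimate the slope at rate $n^{-1/2}$ for sub-Gaussian noise and $n^{-1/2+o(1)}$ for noise with a bounded first moment. For symmetric noise we recover the whole classifier at these rates (Theorem 3).
- **Correction with No Clean Sample:** The direction of a nonzero slope is recovered at these rates if the features are bounded and their support has a smooth convex hull. The whole classifier is recovered if the noise is symmetric and the features are skewed (Theorem 4).
- **Limits of Correction:** We show that the tail condition, the clean sample, the loss under heavy-tailed noise, and the symmetry assumption are each needed in general (Section 4).

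Section 2 sets up the model and states the rigidity theorem. Section 3 presents the correction method, and Section 4 examines its assumptions. Proofs are in the appendices.

## 2 CLASSIFICATION FRAMEWORK

Let $X\in\mathbb R^p$ have distribution $G$, and let $Y\in\{-1,+1\}$ satisfy

$$\eta(x)\triangleq\mathbb P(Y=1\mid X=x)=\frac{e^{f(x)}}{1+e^{f(x)}},\qquad f(x)=\alpha+\beta^{\mathrm T}x. \tag{1}$$

We call $P=(\alpha,\beta,G)$ a *model* and write $|\cdot|$ for the Euclidean norm. Fix $q>2$ and $B\ge2$. Let $\mathcal P=\mathcal P_B$ consist of the models with

$$|\alpha|\le B,\qquad|\beta|\le B,\qquad\mathbb E\exp(|X/B|^q)\le2. \tag{2}$$

Every model with bounded features belongs to some $\mathcal P_B$, and $G$ need not have a density. With the weak topology on $G$, the class $\mathcal P$ is compact.

For a classifier $g$, let $R(g)$ be the misclassification probability of $\mathrm{sign}\circ g$ on clean data. Let $R_\varphi(g)=\mathbb E\,\varphi(-Yg(X))$, where $\varphi(u)=\log_2(1+e^u)$. The function $f$ minimizes both risks, and we write $R_0=R(f)$.

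For $s\in\mathbb C^p$, define

$$M_\pm(s)\triangleq\mathbb E\big\{\mathbb 1_{\{Y=\pm1\}}e^{s^{\mathrm T}X}\big\}.$$

We abbreviate $M=M_-$ and put $K=\log M$ on $\mathbb R^p$. Model (1) gives

$$M_+(s)=e^\alpha M(s+\beta). \tag{3}$$

Quantities belonging to a second model $\tilde P$ carry a tilde. The letters $c,C$ denote positive constants that may change between occurrences.

**Lemma 1.** *Let $\kappa=q/(q-1)\in(1,2)$. Uniformly over $\mathcal P$,*

$$|M_\pm(s)|\le Ce^{C|s|^\kappa}\quad(s\in\mathbb C^p),\qquad|\nabla K(s)|\le C(1+|s|)^{\kappa-1}\quad(s\in\mathbb R^p).$$

*The entire functions $M_\pm$ depend continuously on $P$, locally uniformly in $s$.*

The quantity that survives additive noise is the ratio

$$\Lambda(s)\triangleq M_+(s)/M_-(s),\qquad s\in\mathbb R^p.$$

**Definition 1.** *A model is* relevant *if there is no $u\ne0$ such that $\Lambda(s+tu)=\Lambda(s)$ for all $s\in\mathbb R^p$ and $t\in\mathbb R$.*

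Equivalently, for every $u\neq0$, some joint cumulant involving $u^{\mathrm T}X$ differs between the two classes. This holds if the difference of the class covariance matrices is nonsingular. For $p=1$, it holds whenever $\beta\ne0$ and $X$ is not constant, since $K$ is then strictly convex. It fails if one feature is independent of the other features and the label jointly, because such a feature behaves like noise. Relevance often follows from the support alone.

**Proposition 1.** *Suppose that $\beta\ne0$ and that the convex hull $\mathcal X$ of the support of $G$ is compact with nonempty interior. If no proper face of $\mathcal X$ contains both a maximizer and a minimizer of $f$ on $\mathcal X$, then the model is relevant.*

The proposition applies if $\mathcal X$ is strictly convex. It applies if $\mathcal X$ is *smooth*, meaning that each boundary point has a unique supporting hyperplane. It also applies to an axis-parallel box when no coordinate of $\beta$ is zero.

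To compare two models, define

$$F_{P,\tilde P}\triangleq M_+\tilde M_--M_-\tilde M_+,\qquad\|F\|_T\triangleq\sup\{|F(s)|:s\in\mathbb C^p,\ |s|\le T\}.$$

Thus $F_{P,\tilde P}\equiv0$ exactly when $\Lambda=\tilde\Lambda$.

**Theorem 1 (Rigidity).** *Let $\mathcal K\subset\mathcal P$ be a compact set of relevant models. There are $r_0,T,C>0$ such that, for all $P\in\mathcal K$ and $\tilde P\in\mathcal P$ with $|\tilde\beta-\beta|\le r_0$,*

$$|\tilde\beta-\beta|\le C\|F_{P,\tilde P}\|_T. \tag{4}$$

The proof is in Appendix B.2. The competing distribution $\tilde G$ need not be close to $G$, and $G$ itself need not be identifiable. The bound is nevertheless linear, which is what yields a parametric rate.

## 3 CLASSIFICATION WITH NOISY INPUTS

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from $P$. We observe $Y_i$ and

$$X_i^*=X_i+e_i.$$

The errors $e_i$ are independent of one another and of the clean data. Their distributions $\mu_i$ are unknown. We may also have $m$ further independent clean examples from $P$, which are not paired with noisy ones.

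Call $P$ and $\tilde P$ *confusable* if some noise law for $P$ and some noise law for $\tilde P$ give the same distribution of $(X^*,Y)$. These two noise laws are unrestricted. Let $\mathcal B(P)$ be the set of slopes of the models in $\mathcal P$ that are confusable with $P$.

**Theorem 2.** *Two models in $\mathcal P$ are confusable if and only if $\Lambda=\tilde\Lambda$. Moreover:*

*(a) If $P$ is relevant, then $\mathcal B(P)$ is finite.*

*(b) If $P\in\mathcal P_{B/2}$ is not relevant and $\beta\neq0$, then $\mathcal B(P)$ contains a nondegenerate segment.*

*(c) If $\beta\ne0$ and $\mathcal X$ is a smooth compact convex body, then every element of $\mathcal B(P)$ is a positive multiple of $\beta$.*

Part (a) suggests a use for clean data that differs from pooling: they only have to choose among finitely many separated candidates.

To obtain rates, we impose one of two conditions on the average noise law $\bar\mu=n^{-1}\sum_i\mu_i$. Each comes with a measure $\nu$ on $\mathbb C^p$ and a rate $\varepsilon_n$.

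| Condition | Requirement | Measure $\nu$ | Rate $\varepsilon_n$ |
|---|---|---|---|
| (L) | $\int\exp(\lvert e/A\rvert^2)\,d\bar\mu\le2$ | $\exp(-\lvert s\rvert^3)\,ds$ on $\mathbb C^p$ | $Cn^{-1/2}$ |
| (H) | $\int\lvert e\rvert\,d\bar\mu\le A$ | Lebesgue measure on $\mathrm i[-1,1]^p$ | $n^{-1/2}\exp\big(C\frac{\log n}{\log\log n}\big)$ |

Neither condition requires zero mean. With $D_i=\mathbb E|e_i|^2$, condition (H) holds whenever $n^{-1}\sum_i\sqrt{D_i}\le A$. We call the noise *symmetric* if $\bar\mu$ is invariant under $e\mapsto-e$. We call it *centered* if $\bar\mu$ has mean zero and second moment at most $A^2$. The norm of $L^2(\nu)$ is written $\|\cdot\|_\nu$.

---

**Algorithm 1** Correction under Unknown Noise

1. **Transforms:** Compute $\hat Q_\pm(s)=n^{-1}\sum_i\mathbb 1_{\{Y_i=\pm1\}}\exp(s^{\mathrm T}X_i^*)$.
2. **Criterion:** For $\tilde P\in\mathcal P$, set $J(\tilde P)=\|\hat Q_+\tilde M_--\hat Q_-\tilde M_+\|_\nu$.
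   - In the *symmetric version*, add $\|\hat Q_+(-\,\cdot)\tilde M_--\hat Q_-\tilde M_+(-\,\cdot)\|_\nu$.
   - In the *centered version*, add $|n^{-1}\sum_iX_i^*-\int x\,d\tilde G|$.
3. **Localization:** If $m\ge1$, minimize the empirical $\varphi$-risk of the clean sample over $|\alpha|,|\beta|\le B$, and call the resulting slope $\check\beta$. Keep only the models with $|\tilde\beta-\check\beta|\le m^{-1/8}$.
4. **Output:** Choose a measurable minimizer $\hat P=(\hat\alpha,\hat\beta,\hat G)$ of $J$ among the remaining models. Return $\hat f(x)=\hat\alpha+\hat\beta^{\mathrm T}x$.

---

A minimizer exists by continuity and compactness. For fixed $(\tilde\alpha,\tilde\beta)$, the criterion is convex in $\tilde G$.

**Theorem 3.** *Let $\mathcal K\subset\mathcal P$ be a compact set of relevant models, and fix $A>0$ and $\delta\in(0,1)$. There are constants $m_0,C$ and a sequence $\gamma_n\to0$, depending only on $\mathcal P,\mathcal K,A,\delta$, with the following property. For all $n\ge16$, $m\ge m_0$, $P\in\mathcal K$, and all noise satisfying (L) or (H), each statement below holds with probability at least $1-\delta$.*

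*(a) Algorithm 1 gives $|\hat\beta-\beta|\le\varepsilon_n$.*

*(b) If the noise is symmetric, the symmetric version gives*

$$|\hat\alpha-\alpha|+|\hat\beta-\beta|\le\varepsilon_n,\qquad R_\varphi(\hat f)-R_\varphi(f)\le\varepsilon_n^2,\qquad R(\hat f)-R_0\le\varepsilon_n. \tag{5}$$

*(c) If the noise is centered, the centered version gives $|\hat\beta-\beta|\le\varepsilon_n$ and $|\hat\alpha-\alpha|\le\gamma_n$.*

The number $m_0$ does not depend on $n$. For symmetric sub-Gaussian noise of any fixed size, the parameter error and the excess $\varphi$-risk therefore have the same order as with $n$ clean examples. If $X$ is bounded and $f(X)$ has a bounded density, the last bound in (5) improves to $O(\varepsilon_n^2)$.

We next remove the clean sample. Define

$$\ell(s)\triangleq\log\frac{M_+(-s)}{M_-(s)}=\alpha+K(\beta-s)-K(s),\qquad s\in\mathbb R^p. \tag{6}$$

Call a model *skewed* if the directional derivative $\partial_u\ell$ is nonconstant for every $u\ne0$. To interpret this, reweight $G$ by $\sqrt{\eta(1-\eta)}$ and normalize. Skewness says that, under this law, every $u^{\mathrm T}X$ enters a nonzero joint cumulant of odd order at least three. For $p=1$, it says that the reweighted law has no center of symmetry.

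**Theorem 4.** *Let $m=0$, $n\geq16$ and $\delta\in(0,1)$, and assume (L) or (H).*

*(a) For a fixed relevant $P\in\mathcal P$, Algorithm 1 gives $\mathrm{dist}(\hat\beta,\mathcal B(P))\le\varepsilon_n$ with probability at least $1-\delta$. Under the hypotheses of Theorem 2(c), the angle between $\hat\beta$ and $\beta$ obeys the same bound. The constant depends on $\mathcal P,P,A,\delta$.*

*(b) Let $\mathcal K\subset\mathcal P$ be a compact set of skewed models. For every $P\in\mathcal K$ and symmetric noise, the symmetric version satisfies (5) with probability at least $1-\delta$. The constant depends on $\mathcal P,\mathcal K,A,\delta$.*

## 4 SENSITIVITY TO THE ASSUMPTIONS

Throughout this section $p=1$. Let $\mathcal K_1$ consist of the models with $|\alpha|\le1$, $1/2\le\beta\le2$, $|X|\le1$ and $\mathrm{Var}(X)\ge1/100$. This is a compact set of relevant models.

### 4.1 TWO EXAMPLES

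**Example 1 (Gaussian tails cannot be allowed).** Let the classes be equally likely, with $X\mid Y=y\sim N(y,v)$ and $e\sim N(0,3-v)$ for $v\in[1,2]$. The model is logistic with slope $2/v$, and it is relevant because $\Lambda(s)=e^{2s}$. The law of $(X^*,Y)$ does not depend on $v$, while the clean laws are mutually absolutely continuous. Hence Theorems 1, 2(a) and 3 fail for $q=2$ and large $B$.

**Example 2 (Some clean data are needed in general).** Let the classes be equally likely, and let $X\in\{\pm1/2\}$ with $\mathbb P(X=x\mid Y=y)\propto e^{yx}$. The slope is $2$. Add noise that is uniform on $\{\pm1/2\}$. The odds at $X^*=-1,0,1$ are $e^{-1},1,e$, so $(X^*,Y)$ is itself a noise-free logistic model with slope $1$. Both models lie in $\mathcal K_1$, and both noise laws are symmetric. Thus Theorem 3 fails for $m=0$.

### 4.2 LOWER BOUNDS

The rate $n^{-1/2}$ cannot be improved over $\mathcal K_1$ even without noise. The next theorem addresses the rate under (H) and the role of symmetry.

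**Theorem 5.** *There are $A,c,C>0$ such that the following hold for all large $n$ and every learning procedure.*

*(a) If $m\le\sqrt n$, there are $P\in\mathcal K_1$ and symmetric i.i.d. noise satisfying (H) such that, with probability at least $1/4$,*

$$|\hat\beta-\beta|\ge n^{-1/2}\exp\Big(c\frac{\log n}{\log\log n}\Big).$$

*(b) For every $m\ge0$, there are $P\in\mathcal K_1$ and centered i.i.d. noise satisfying (L) such that, with probability at least $1/4$,*

$$R(\hat f)-R_0\ge\frac1{m+1}\exp\Big(-C\frac{\log n}{\log\log n}\Big).$$

Part (a) shows that the rate under (H) is optimal over $\mathcal K_1$ up to the constant in the exponent. Part (b) separates the slope from the decision threshold. With centered sub-Gaussian noise and bounded $m\ge m_0$, the slope is estimable at rate $n^{-1/2}$, but the excess misclassification risk admits no uniform polynomial rate.

## 5 DISCUSSION

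For relevant logistic models with light-tailed features, an unknown symmetric sub-Gaussian noise distribution does not change the parametric rate, once a bounded clean sample has resolved a finite ambiguity.

The results have limitations. They require a correctly specified linear logistic model and additive noise independent of the clean data. The dimension is fixed. The constants in Theorem 1, and hence $m_0$, come from a compactness argument, and Example 1 indicates that they can be large for nearly Gaussian classes. We have not studied the method numerically. Explicit constants, other link functions, and simultaneous noise in the labels remain open.

## REFERENCES

Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika*, 66:17–26.

Anonymous (n.d.). Mitigating input noise in binary classification: A unified framework with data augmentation. Manuscript under double-blind review.

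Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44:393–421.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B*, 78:231–252.

Gassiat, E., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, 50:303–323.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy, Section A*, 47:63–76.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association*, 96:1469–1482.

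Küchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. *Statistical Papers*, 36:41–48.

Loustau, S. and Marteau, C. (2013). Noisy classification with boundary assumptions. arXiv:1307.3369.

Nghiem, L. H., Byrd, M. C., and Potgieter, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika*, 107:841–856.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108:177–186.

Shklyar, S. (2015). Identifiability of logistic regression with homoscedastic error: Berkson model. arXiv:1508.02841.

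Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika*, 74:703–716.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika*, 91:835–848.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43:2982–2993.

Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.

# APPENDICES: TECHNICAL DETAILS

## A AUXILIARY LEMMAS

**Lemma A.1.** *Let $g=g_1-g_2$, where $g_1,g_2$ are smooth convex functions on $\mathbb R$ with derivatives of order $o(|x|)$. If $g(x+1)-g(x)$ is constant, then $g$ is affine.*

*Proof.* The function $g''$ is periodic, and $\int_0^L|g''|\le\int_0^L(g_1''+g_2'')=o(L)$. Hence $g''=0$. ∎

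**Lemma A.2.** *If $g$ and $F$ are entire on $\mathbb C^p$ and $g(0)=1$, then $\|F\|_T\le\|g\|_{2T}^3\|gF\|_{2T}$.*

*Proof.* Fix $|s|\le T$ and restrict both functions to $\{zs:|z|\le2\}$. By Jensen's formula, the mean of $\log|g(zs)|$ over $|z|=2$ is nonnegative. The mean of its negative part is therefore at most $\log\|g\|_{2T}$. The Poisson kernel of this circle at $z=1$ is at most $3$. Subharmonicity of $\log|F|$ now gives $\log|F(s)|\le\log\|gF\|_{2T}+3\log\|g\|_{2T}$. ∎

Write $N(s)=\int\exp(s^{\mathrm T}e)\,d\bar\mu(e)$. This is defined on the support of $\nu$ under either noise condition.

**Lemma A.3.** *Fix $T,C_0>0$. Let $F$ be entire, with $|F(s)|\le C_0\exp(C_0|s|^\kappa)$ and $\|NF\|_\nu\le C_0n^{-1/2}$. Then $\|F\|_T\le\varepsilon_n$ for $n\ge16$, with a constant depending only on $p,\kappa,A,T,C_0$.*

*Proof.* Under (L), $N$ is entire, $N(0)=1$ and $\|N\|_{2T}\le C$. The mean value property gives $\|NF\|_{2T}\le C\|NF\|_\nu$, and Lemma A.2 applies.

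Under (H), $|N(\mathrm it)-1|\le A|t|$. Thus $|N|\ge1/2$ on a fixed cube $I\subset\mathrm i[-1,1]^p$ centered at zero, and $\|F\|_{L^2(I)}\le2C_0n^{-1/2}$.

By Cauchy's estimate at radius $\sqrt j$, the homogeneous part of $F$ of degree $j\geq1$ is at most $C^jj^{-j/2}$ on any fixed ball. The Taylor polynomial $F_k$ of degree less than $k$ therefore satisfies $|F-F_k|\le C^kk^{-k/2}$ on $I\cup\{|s|\le T\}$. Expanding $F_k$ in the product Legendre basis of $I$ gives $\|F_k\|_T\le C^k\|F_k\|_{L^2(I)}$. Hence

$$\|F\|_T\le C^k\big(n^{-1/2}+k^{-k/2}\big).$$

Take the least $k$ with $k^k\ge n$, which is $O(\log n/\log\log n)$. ∎

## B PROOFS OF THEORETICAL RESULTS

### B.1 PROOFS OF LEMMA 1 AND PROPOSITION 1

*Lemma 1.* Young's inequality gives $|s||X|\le|X/B|^q+C|s|^\kappa$. Together with (2), this proves the first bound. Uniform integrability gives continuity in $P$ for each $s$, and Montel's theorem makes the convergence locally uniform.

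By compactness, $K(0)$ and $\nabla K(0)$ are uniformly bounded. Convexity then gives $|K(s)|\le C(1+|s|)^\kappa$. A convex function has its gradient bounded by its oscillation on a ball divided by the radius. Using the ball of radius $1+|s|$ about $s$ proves the second bound. ∎

*Proposition 1.* Let $\mathbb E_s$ denote expectation under the law proportional to $e^{s^{\mathrm T}x}\{1-\eta(x)\}\,dG(x)$. This law has the same support as $G$, and

$$\Lambda(s)=\mathbb E_s\,e^{f(X)}. \tag{B.1}$$

For $u\neq0$, let $\mathcal X_u$ be the proper face on which $u^{\mathrm T}x$ is maximal. As $t\to\infty$, the law with parameter $s+tu$ concentrates near $\mathcal X_u$. Taking $u=\pm\beta$ shows that $\sup\Lambda=\max_{\mathcal X}e^f$ and $\inf\Lambda=\min_{\mathcal X}e^f$.

If $\Lambda$ is constant along $u$, every value of $\Lambda$ lies between $\min_{\mathcal X_u}e^f$ and $\max_{\mathcal X_u}e^f$. Then $\mathcal X_u$ contains both a maximizer and a minimizer of $f$, contrary to the hypothesis. ∎

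### B.2 PROOF OF THEOREM 1

Suppose the theorem is false. Then there are $P_k\in\mathcal K$ and $\tilde P_k\in\mathcal P$ with

$$0<d_k\triangleq|\tilde\beta_k-\beta_k|\le1/k,\qquad\|F_{P_k,\tilde P_k}\|_k\le d_k/k. \tag{B.2}$$

Pass to a subsequence along which $P_k\to P\in\mathcal K$, $\tilde P_k\to\tilde P\in\mathcal P$, and $(\tilde\beta_k-\beta_k)/d_k\to u$, a unit vector. The two limits have the same slope $\beta$, and $\tilde\Lambda=\Lambda$. We show that $\tilde\Lambda$ is constant along $u$, which contradicts the relevance of $P$.

Fix $\zeta\in\mathbb R^p$. In Steps 1–3, let $z_0$ be any zero of $z\mapsto\tilde M(\zeta+z\beta)$.

**Step 1: Find zero-free discs on both sides of $z_0$.**

Choose an integer $L\ge|z_0|+1$ and put $g(x)=K(\zeta+x\beta)+\tilde K(\zeta+x\beta)$. This function is convex, and $g'(x)=o(|x|)$ by Lemma 1. Consequently,

$$\sum_{j=1}^{J}\{g'(j+L)-g'(j-L)\}=o(J).$$

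Some integer $j>0$ therefore satisfies $L\{g'(j+L)-g'(j-L)\}<\log(3/2)$.

The function $x\mapsto g(j+x)-g(j)-xg'(j)$ is the cumulant generating function of a centered random variable $V$. Indeed, $V$ is the centered sum of two independent tilted scores $\beta^{\mathrm T}X$, one from each model. By convexity and the choice of $j$, we have $\mathbb Ee^{\pm LV}<3/2$. For complex $|z|\le L$, it follows that

$$|\mathbb Ee^{zV}-1|\le\mathbb E\big(e^{L|V|}-1-L|V|\big)\le2\,\mathbb E\{\cosh(LV)-1\}<1.$$

Since $\mathbb Ee^{zV}$ is a nonvanishing multiple of $(M\tilde M)(\zeta+(z+j)\beta)$, this product has no zero in $|z|\le L$. The same argument applies to negative $j$. We obtain integers $a<0<b$ such that

$$(M\tilde M)(\zeta+(z+j)\beta)\ne0\quad\text{for }|z-z_0|\le1,\ j\in\{a,b\}. \tag{B.3}$$

For $a\le j\le b$, the function in (B.3) is entire in $z$ and positive on the real axis, so its zeros are isolated. Choose an open disc $D$ about $z_0$, of radius less than one, such that none of these functions vanishes on $\partial D$. By continuity, this property and (B.3) persist when $\zeta$ is replaced by $\zeta+tu$ for real $|t|\le t_0$, where $t_0>0$ is small.

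**Step 2: Multiply the approximate identities between the two discs.**

Fix $|t|\le t_0$ and define

$$s_{k,j}(z)=\zeta+tu+(z+j)\beta_k,\qquad w_k=\frac{\tilde M_k}{M_k},\qquad h_j(z)=\frac{\partial_u\tilde M}{\tilde M}\big(\zeta+tu+(z+j)\beta\big).$$

The following estimates are uniform over $z\in\partial D$ and $a\le j<b$. All denominators are bounded away from zero there when $k$ is large. By (3) and (B.2),

$$e^{\alpha_k}M_k(s_{k,j+1})\tilde M_k(s_{k,j})=e^{\tilde\alpha_k}M_k(s_{k,j})\tilde M_k(s_{k,j}+\tilde\beta_k)+o(d_k).$$

Since $s_{k,j}+\tilde\beta_k=s_{k,j+1}+d_ku+o(d_k)$, Taylor's formula gives

$$\tilde M_k(s_{k,j}+\tilde\beta_k)=\tilde M_k(s_{k,j+1})\{1+d_kh_{j+1}+o(d_k)\}.$$

Combining the two displays yields

$$e^{\alpha_k-\tilde\alpha_k}\frac{w_k(s_{k,j})}{w_k(s_{k,j+1})}=1+d_kh_{j+1}+o(d_k).$$

The product over $j=a,\dots,b-1$ telescopes:

$$\Theta_k(z)\triangleq e^{(b-a)(\alpha_k-\tilde\alpha_k)}\frac{w_k(s_{k,a}(z))}{w_k(s_{k,b}(z))}=1+d_k\sum_{j=a+1}^bh_j(z)+o(d_k). \tag{B.4}$$

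By (B.3), $\Theta_k$ is holomorphic near $\overline D$ for large $k$. By (B.4) and the maximum principle, $(\Theta_k-1)/d_k$ converges uniformly on $\overline D$. Its limit $H(t,\cdot)$ is holomorphic in $D$ and equals $\sum_{j=a+1}^bh_j$ on $\partial D$.

**Step 3: Show that the zeros do not move in the direction $u$.**

Define the entire function

$$\Pi(t,z)=\prod_{j=a+1}^b\tilde M\big(\zeta+tu+(z+j)\beta\big).$$

Step 2 says that $\partial_t\Pi=H\Pi$ on $\partial D$, and hence in $D$. Cauchy's integral formula shows that $H$ is continuous on $[-t_0,t_0]\times D$. Solving this linear differential equation in $t$ gives

$$\Pi(t,z)=\Pi(0,z)\exp\int_0^tH(\tau,z)\,d\tau.$$

The zeros of $\Pi(t,\cdot)$ in $D$ therefore do not depend on $t$.

Let $r$ be the multiplicity of $z_0$ as a zero of $\tilde M(\zeta+z\beta)$. By Hurwitz's theorem, for small $t$ the function $\tilde M(\zeta+tu+z\beta)$ has $r$ zeros near $z_0$, counted with multiplicity. This function is the factor $j=0$ of $\Pi(t,\cdot)$, and $z_0$ is an isolated zero of $\Pi(0,\cdot)$. All $r$ zeros must therefore equal $z_0$.

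Thus the $z$-derivatives of orders less than $r$ vanish at $z_0$ for all small $t$, and by analyticity for all real $t$. The point $\zeta$ was arbitrary, so we may also start from $\zeta+tu$ and move back. We conclude that, for all $\zeta\in\mathbb R^p$ and $t\in\mathbb R$, the functions

$$z\mapsto\tilde M(\zeta+z\beta)\quad\text{and}\quad z\mapsto\tilde M(\zeta+tu+z\beta)$$

have the same zeros with the same multiplicities. This includes the case of no zeros.

**Step 4: Derive the contradiction.**

Both functions have order at most $\kappa<2$. By Hadamard's factorization theorem, their quotient is the exponential of an affine function. Hence there are real $c_0,c_1$ such that

$$\tilde K(\zeta+tu+x\beta)-\tilde K(\zeta+x\beta)=c_0+c_1x\qquad(x\in\mathbb R).$$

By Lemma 1, the left side is $O(|x|^{\kappa-1})=o(|x|)$, so $c_1=0$. Comparing $x=0$ with $x=1$ and using (3) gives $\tilde\Lambda(\zeta+tu)=\tilde\Lambda(\zeta)$. This is the required contradiction. ∎

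### B.3 PROOF OF THEOREM 2

Suppose $P$ and $\tilde P$ are confusable, with noise characteristic functions $\psi$ and $\tilde\psi$. Then $\psi(t)M_\pm(\mathrm it)=\tilde\psi(t)\tilde M_\pm(\mathrm it)$. Neither characteristic function vanishes near zero. Thus $F_{P,\tilde P}$ vanishes near zero in $\mathrm i\mathbb R^p$, and hence everywhere.

Conversely, suppose $\Lambda=\tilde\Lambda$. Evaluating at zero shows that the class probabilities agree. Give $P$ the noise law of $\tilde X\mid\tilde Y=-1$, and give $\tilde P$ the noise law of $X\mid Y=-1$. The transforms of the two observed laws then coincide.

(a) The set $\mathcal K_P=\{\tilde P\in\mathcal P:\tilde\Lambda=\Lambda\}$ is compact, and all its members are relevant. By Theorem 1, distinct slopes in this set are more than $r_0$ apart. There are therefore finitely many.

(b) Let $\Lambda$ be constant along a unit vector $u$. For $|v|\le1/2$, put $\tilde X=X+v\,u^{\mathrm T}X$ and keep the label. Then $\tilde\Lambda(s)=\Lambda(s+u\,v^{\mathrm T}s)=\Lambda(s)$. The new model is logistic with intercept $\alpha$ and slope

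$$\tilde\beta=\beta-\frac{v^{\mathrm T}\beta}{1+u^{\mathrm T}v}\,u.$$

It belongs to $\mathcal P_B$ because $|\tilde X|\le2|X|$ and $|\tilde\beta|\le2|\beta|$. Letting $v$ range over small multiples of $\beta$ produces a segment of slopes.

(c) By Proposition 1, $\Lambda$ is nonconstant, so every confusable model has $\tilde\beta\ne0$. Identity (B.1), which holds for every model, gives

$$\lim_{t\to\infty}\tilde\Lambda(t\tilde\beta)=\operatorname{ess\,sup}e^{\tilde f(\tilde X)}=\sup\tilde\Lambda.$$

Since $\tilde\Lambda=\Lambda$, we obtain $\Lambda(t\tilde\beta)\to\max_{\mathcal X}e^f$. The corresponding tilted laws of $P$ concentrate near $\mathcal X_{\tilde\beta}$, so this face meets $\mathcal X_\beta$. At a common point, both $\beta$ and $\tilde\beta$ are outward normals. Smoothness makes them positive multiples of each other. ∎

### B.4 PROOF OF THEOREM 3

**Step 1: Localize the slope with the clean sample.**

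A relevant model is not supported on an affine hyperplane, since $\Lambda$ would be constant along its normal. By compactness, the Hessian of the $\varphi$-risk is bounded below by a positive multiple of the identity, uniformly over $P\in\mathcal K$ and over the parameter set.

The loss $\varphi$ is Lipschitz and $\mathbb E|X|^2\le C$. Symmetrization and contraction (Boucheron, Bousquet, and Lugosi 2005) bound the expected uniform deviation of the empirical $\varphi$-risk by $Cm^{-1/2}$. Therefore $\mathbb E|\check\beta-\beta|^2\le Cm^{-1/2}$, and

$$\mathbb P\big(|\check\beta-\beta|>m^{-1/8}\big)\le Cm^{-1/4}.$$

Choose $m_0$ so that this probability is at most $\delta/2$ and $2m_0^{-1/8}\le r_0$. Outside the exceptional event, the true model is feasible and $|\hat\beta-\beta|\le r_0$.

**Step 2: Bound the criterion.**

Independence gives $\mathbb E\hat Q_\pm=NM_\pm$. Put $U_\pm=\hat Q_\pm-NM_\pm$. On the support of $\nu$,

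$$\mathbb E|U_\pm(s)|^2\le n^{-2}\sum_i\mathbb E\exp\{2(\mathrm{Re}\,s)^{\mathrm T}X_i^*\}\le Cn^{-1}e^{C|s|^2}.$$

Let $W(s)=Ce^{C|s|^\kappa}$ be the envelope in Lemma 1, and set $\xi=\|WU_+\|_\nu+\|WU_-\|_\nu$. In the centered version, add $|n^{-1}\sum_iX_i^*-\mathbb EX|$ to $\xi$. In every case $\mathbb E\xi^2\le C/n$. Hence $\xi\le Cn^{-1/2}$ with probability at least $1-\delta/2$.

Define

$$F^{\mathrm{sym}}_{P,\tilde P}(s)=M_+(-s)\tilde M_-(s)-M_-(s)\tilde M_+(-s).$$

The basic, symmetric and centered terms of $J(\tilde P)$ differ by at most $\xi$ from

$$\|NF_{P,\tilde P}\|_\nu,\qquad\|NF^{\mathrm{sym}}_{P,\tilde P}\|_\nu,\qquad\Big|\int x\,dG-\int x\,d\tilde G\Big|, \tag{B.5}$$

respectively. The second comparison uses $N(-s)=N(s)$ and the symmetry of $\nu$.

All three quantities vanish at $\tilde P=P$. Whenever $P$ is feasible, we therefore have $J(\hat P)\le J(P)\le2\xi$. Each quantity in (B.5) used by the chosen version is then at most $3\xi$ at $\hat P$. Lemma A.3 gives, for each fixed $T$,

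$$\|F_{P,\hat P}\|_T\le\varepsilon_n,\qquad\text{and in the symmetric version also}\qquad\|F^{\mathrm{sym}}_{P,\hat P}\|_T\le\varepsilon_n. \tag{B.6}$$

Here and below, constant factors are absorbed into $\varepsilon_n$. Step 1, (B.6) and Theorem 1 prove the slope bound in all three parts.

**Step 3: Recover the intercept under symmetric noise.**

On a fixed real ball, the transforms are bounded above and away from zero, uniformly over $\mathcal P$. Thus (B.6) gives $|\hat\ell-\ell|\le C\varepsilon_n$ on that ball. By (6), $\alpha=\ell(\beta/2)$ and $\hat\alpha=\hat\ell(\hat\beta/2)$. Since $\ell$ is uniformly Lipschitz on bounded sets, $|\hat\alpha-\alpha|\le C\varepsilon_n$.

Let $\Delta=|\hat\alpha-\alpha|+|\hat\beta-\beta|$. The gradient of the $\varphi$-risk vanishes at the true parameter, and its Hessian is bounded. Hence $R_\varphi(\hat f)-R_\varphi(f)\le C\Delta^2$. Since $|2\eta-1|\le|f|/2$, we also have

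$$R(\hat f)-R_0\le\tfrac12\mathbb E\big[|f(X)|\,\mathbb 1_{\{|f(X)|\le\Delta(1+|X|)\}}\big]\le C\Delta.$$

The middle expression is $O(\Delta^2)$ if $X$ is bounded and $f(X)$ has a bounded density. This proves (b) and the remark after the theorem.

**Step 4: Recover the intercept under centered noise.**

Suppose first that $P$ and $\tilde P$ have the same slope, the same $\Lambda$, and the same feature mean. Put $g(x)=\tilde K(x\beta)-K(x\beta)$. By (3), $g(x+1)-g(x)=\alpha-\tilde\alpha$. Lemmas 1 and A.1 show that $g$ is affine. Moreover,

$$\tilde M/M=(\tilde M_++\tilde M_-)/(M_++M_-),$$

so equality of the means gives $g'(0)=0$. Hence $\tilde\alpha=\alpha$.

By compactness, $|\tilde\alpha-\alpha|$ therefore tends to zero, uniformly over pairs in $\mathcal P$, as

$$|\tilde\beta-\beta|+\|F_{P,\tilde P}\|_1+\Big|\int x\,dG-\int x\,d\tilde G\Big|\to0.$$

Step 2 bounds this sum by $C\varepsilon_n$ at $\tilde P=\hat P$. This proves (c). ∎

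### B.5 PROOF OF THEOREM 4

When $m=0$ the true model is always feasible, so (B.6) holds with probability at least $1-\delta$.

**Part 1: Proof of (a).**

Apply Theorem 1 to the compact set $\mathcal K_P$ from Appendix B.3. It suffices to show that

$$\mathrm{dist}(\tilde\beta,\mathcal B(P))\le C\|F_{P,\tilde P}\|_{2T}\quad\text{for all }\tilde P\in\mathcal P. \tag{B.7}$$

If the distance is at most $r_0$, choose $P^\circ\in\mathcal K_P$ with a nearest slope. We have $MF_{P^\circ,\tilde P}=M^\circ F_{P,\tilde P}$. Lemma A.2 with $g=M/M(0)$ gives $\|F_{P^\circ,\tilde P}\|_T\le C\|F_{P,\tilde P}\|_{2T}$, and (4) proves (B.7).

The models at distance at least $r_0$ form a compact set on which $\|F_{P,\tilde P}\|_{2T}$ is continuous and positive. Thus (B.7) holds there after enlarging $C$.

Under the hypotheses of Theorem 2(c), $\mathcal B(P)$ is a finite set of positive multiples of $\beta$, which gives the bound on the angle.

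**Part 2: Proof of (b).**

For $P\in\mathcal K$ and $\tilde P\in\mathcal P$, let $\epsilon$ be the supremum of $|\ell-\tilde\ell|$ on the real ball of radius $2B+1$. Put $v=\tilde\beta-\beta$. By (6), $\ell(s)+\ell(\beta-s)=2\alpha$, and the analogous identity holds for $\tilde P$. Consequently,

$$|\ell(s+v)-\ell(s)-2(\tilde\alpha-\alpha)|\le2\epsilon\qquad(|s|\le1). \tag{B.8}$$

We claim that $|v|\le C\epsilon$. Otherwise, take a convergent sequence of pairs with $v_k\neq0$, $\epsilon_k/|v_k|\to0$ and $v_k/|v_k|\to u$.

If $v_k\to0$, divide (B.8) by $|v_k|$ and subtract its value at $s=0$. In the limit, $\partial_u\ell$ is constant on the unit ball, and hence everywhere by analyticity.

If $v_k\to v\ne0$, then $\ell(s+v)-\ell(s)$ is constant on the unit ball, and hence everywhere. By (6) and Lemmas 1 and A.1, $\ell$ is affine on every line parallel to $v$, with a common slope. Again $\partial_u\ell$ is constant.

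Both cases contradict the skewness of the limit model, which proves the claim. By (B.6), $\epsilon\le C\varepsilon_n$ at $\tilde P=\hat P$. Step 3 of Appendix B.4 now gives (5). ∎

### B.6 PROOF OF THEOREM 5

In each part we construct two experiments whose full data distributions have total variation distance at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two. We use the fact that the total variation distance between $m$-fold products is at most a constant times $\sqrt m$ times the Hellinger distance between their factors.

Let $g(x)\propto\cos^2(\pi x)e^{-x/2}$ on $[-1/2,1/2]$, normalized by $\int(1+e^x)g=1$. The *base model* has joint densities $g$ for $Y=-1$ and $e^xg$ for $Y=1$. It has $\alpha=0$, $\beta=1$ and $\mathrm{Var}(X)>0.03$. In this proof, $M$ is the Laplace transform of $g$. All the perturbed models below belong to $\mathcal K_1$ for large $n$.

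**Part 1: Proof of (a).**

Both experiments use the noise density proportional to $\{\sin(x/16)/x\}^4$. It is symmetric and has finite variance. Its characteristic function is a $C^2$ cubic spline supported on $[-1/4,1/4]$.

Let $\chi(x)=\exp\{-1/(1/16-x^2)\}$ for $|x|<1/4$, and let $\chi=0$ elsewhere. Then $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$. Its Laplace transform $L_\chi$ has positive real part when $|\mathrm{Im}\,s|\le1$.

Let $D_0$ and $D_1$ be the closed discs of radius $1/3$ about $0$ and $1$. We use the Bernstein–Walsh theorem (Ransford 1995, Section 6.3): a function holomorphic near a compact set with connected complement is uniformly approximable there by polynomials at a geometric rate. It gives $\vartheta\in(0,1)$ and polynomials $S_k$ of degree at most $k$ with

$$|S_k|\le C\vartheta^k\ \text{ on }D_0,\qquad|S_k+M'/L_\chi|\le C\vartheta^k\ \text{ on }D_1.$$

Averaging with the conjugate polynomial makes the coefficients real. Cauchy's estimate on $D_0$ bounds them by $C3^k$. Thus $h=S_k(-d/dx)\chi$ has Laplace transform $S_kL_\chi$ and satisfies $\|h\|_\infty\le C^kk^{2k}$.

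Take $k=\lfloor\log n/(20\log\log n)\rfloor$ and $\epsilon=c_0n^{-1/2}\vartheta^{-k}$. Then $\|h\|_\infty\le n^{1/8}$ for large $n$. Compare the base model with the model whose joint densities are proportional to

$$g+\epsilon h\quad\text{and}\quad e^{(1+\epsilon)x}(g+\epsilon h).$$

These are nonnegative, and the new slope is $1+\epsilon$. By the choice of $S_k$, the class transforms of the two models differ by $O(\epsilon\vartheta^k+\epsilon^2)$ on $|s|\le0.3$. Evaluation at zero shows that the normalizing constant differs from one by the same order. Cauchy's estimate gives the same bound for the first two derivatives on $\mathrm i[-1/4,1/4]$.

Each noisy joint density of the base model is at least $c/(1+x^4)$. If $d_\pm$ are the differences between the noisy joint densities, Plancherel's theorem bounds the chi-squared divergence by

$$C\sum_\pm\int(1+x^4)\,d_\pm(x)^2\,dx\le C(\epsilon\vartheta^k+\epsilon^2)^2\le Cc_0^2/n.$$

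The Hellinger distance between the clean laws is $O(\epsilon n^{1/8})$. Its square times $m\le\sqrt n$ tends to zero. For small $c_0$, the full experiments are therefore within total variation $1/2$. Any estimator errs by at least $\epsilon/2$ with probability at least $1/4$ under one of them, which proves (a).

**Part 2: Proof of (b).**

Let $\omega=2\pi$ and $k=\lceil3\log n/\log\log n\rceil$. The $j$th derivative of $M(s)\sin(\omega s)$ at zero is bounded by $C^j$. Let $h$ be the polynomial of degree less than $k$ on $[-1/4,1/4]$, extended by zero, whose moments of orders $j<k$ equal these derivatives. Its Legendre expansion gives $\|h\|_\infty\le C_1^k$ for some $C_1\ge2$. The function

$$E(s)=\int e^{sx}h(x)\,dx-M(s)\sin(\omega s)$$

satisfies $E^{(j)}(0)=0$ for $j<k$ and $|E^{(j)}(0)|\le C^j$ for $j\ge k$.

Put $\epsilon=c_0C_1^{-k}(m+1)^{-1/2}$, and let $\phi$ be the standard normal density. The two experiments are as follows.

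- In experiment 0, the features of the base model are shifted by $\epsilon\omega$. The noise is $Z-\epsilon\omega$, where $Z$ has density $\phi(x)\{1+\epsilon e^{\omega^2/2}\sin(\omega x)\}$.
- In experiment 1, the joint densities are proportional to $g+\epsilon h$ and $e^x(g+\epsilon h)$. The noise is standard normal.

For large $n$ and small $c_0$, all these densities are nonnegative. The Laplace transform of $Z$ is $e^{s^2/2}\{1+\epsilon\sin(\omega s)\}$, so $\mathbb EZ=\epsilon\omega$. Both noise laws are therefore centered, and both satisfy (L) for a fixed $A$.

The two shifts in experiment 0 cancel in $X^*$. Since $\sin(\omega s)$ has period one, the noisy class transforms of the two experiments differ, before normalization, by

$$\epsilon e^{s^2/2}E(s)\quad\text{and}\quad\epsilon e^{s^2/2}E(s+1).$$

The function $s^le^{s^2/2}$ is the Laplace transform of $\mathrm{He}_l\,\phi$, where $\mathrm{He}_l$ is the Hermite polynomial, and $\int|\mathrm{He}_l|\phi\le\sqrt{l!}$. Expanding $E$ in its Taylor series bounds the $L^1$ distance between the noisy laws by

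$$C\sum_{j\ge k}\frac{C^j\,2^j\sqrt{j!}}{j!}\le\frac{C^k}{\sqrt{k!}}=o(1/n).$$

Normalization changes this bound by at most a factor of two.

The functions $\sqrt g$ and $\sqrt{e^xg}$ are Lipschitz on $\mathbb R$, and $g$ is bounded below on the support of $h$. The Hellinger distance between the clean laws is therefore at most $C\epsilon C_1^k=Cc_0(m+1)^{-1/2}$. For small $c_0$, the full experiments are within total variation $1/2$.

The Bayes thresholds in experiments 0 and 1 are $\epsilon\omega$ and $0$. On the interval $[\epsilon\omega/3,\,2\epsilon\omega/3]$, the two Bayes rules disagree, and in each experiment the two joint densities differ by at least $c\epsilon$. A classifier that disagrees with the Bayes rule on half of this interval has excess risk at least $c\epsilon^2$. The majority label of $\hat f$ on the interval defines a test between the experiments. Under one of them, with probability at least $1/4$,

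$$R(\hat f)-R_0\ge c\epsilon^2\ge\frac1{m+1}\exp\Big(-C\frac{\log n}{\log\log n}\Big).$$

This proves (b). ∎
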